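# When Information Has Diminishing Returns: Submodular Objectives for Active Perception with Limited Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with a limited sensing budget usually select information sources by mutual information, because it is submodular for conditionally independent sources. We determine which other objectives share this property. Let $U$ be a continuous function of the belief on a finite state space. Its expected decrease is monotone and submodular, for all priors and all conditionally independent sources, exactly when $U$ is twice continuously differentiable in the interior and a rescaled form of its negative Hessian is positive semidefinite and concave. A classical planning problem meets this criterion: minimizing the expected time to find a stationary target, with divisible search effort and exponential or other log-convex detection densities of finite mean. For unit-cost sources queried before the search, greedy selection therefore attains a $1-1/e$ fraction of the best possible saving in search time, and any larger constant fraction is NP-hard to attain. On two states, every objective meeting the criterion is, up to a linear term, a mixture of search times. In contrast, no nonlinear value function of a discounted problem with bounded rewards meets it.

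## I. Introduction

An agent gathers information in order to perform a task better. When power or bandwidth is scarce, it can consult only a few of the sources around it, and it should consult those that improve its plan the most.

This objective is difficult to optimize, so it is commonly replaced by mutual information. For conditionally independent sources, mutual information is submodular and greedy selection is near-optimal [2]. Ghasemi and Topcu [1] follow this route for partially observable Markov decision processes (POMDPs) whose sources become known only at runtime. They then seek to carry the guarantee over to the value of the plan. Their bound on the value is additive and does not certify any fraction of the achievable improvement.

Two questions remain. Which objectives besides entropy have diminishing returns? Is the value of an actual planning problem ever among them? We answer both for finite state spaces and conditionally independent sources.

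- We characterize all continuous functions of the belief whose expected decrease is always monotone and submodular (Theorem 1).
- We prove that the optimal expected search time in Koopman's model is such a function. So is every finite moment of positive integer order, for all log-convex detection densities (Theorem 2). This yields guarantees on the planning objective itself (Theorem 3).
- On two states, search problems generate the whole class (Theorem 4).
- For every nonlinear value function with bounded $\alpha$ vectors, greedy selection can miss almost all of the achievable improvement, whatever utility guides it (Theorem 5).
- Among continuous, concave, additive measures that depend only on the nonzero probabilities, only multiples of entropy give greedy selection a constant ratio. With at least three states, information about the *next* state is always submodular only for permutation or memoryless dynamics (Theorem 6).

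### A. Related Work

Krause and Guestrin [2] prove submodularity of mutual information under conditional independence. Satsangi *et al.* [3] give sufficient conditions for submodularity in POMDPs with an entropy reward. The decision-theoretic value of information is not submodular in general, and selection problems for it are computationally hard [4], [5]. Chen *et al.* [6] therefore design submodular surrogates.

Chen and Waggoner [7] define informational substitutes through submodularity, with the logarithmic score and conditionally independent signals as a basic example. Radner and Stiglitz [8] show that the value of information can have increasing returns. Shah *et al.* [9] study the interaction of two channels in problems with finitely many actions. To our knowledge, no necessary and sufficient condition on the objective was previously available.

Our starting point is DeGroot's observation that information never increases expected uncertainty exactly when the uncertainty function is concave [10]. The rescaled Hessian that we use appears as a local cost of information in the work of Hébert and Woodford [11]. Pomatto *et al.* [12] characterize information costs that are additive over independent experiments. Friedland and Gaubert [13] give a matrix criterion for submodularity of spectral functions. Theorem 6(a) is in the spirit of the axiomatization of entropy by Aczél *et al.* [14], with an algorithmic hypothesis in place of their subadditivity axiom.

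The search model and its optimal plan are classical [15], [16], and their relation to entropy has long been discussed [17]. We are not aware of an earlier proof that the value of information in this model is submodular.

## II. Preliminaries and Problem Statement

### A. Preliminaries

*1) Beliefs and sources.* The state $\mathbf s$ lies in $S=\{1,\dots,N\}$, and $\Delta$ is the simplex of beliefs. Products of vectors are coordinatewise, $|x|=\sum_i x_i$, and logarithms are natural.

A *source* $P$ is a finite family of likelihood vectors $\lambda_\omega(s)=\Pr(\omega\mid s)$, so that $\sum_\omega\lambda_\omega=\mathbf 1$. It is *positive* if all these probabilities are positive.

**Assumption 1.** The observations of distinct sources are mutually independent given the state.

*2) Objectives.* An *objective* is a continuous function $U:\Delta\to\mathbb R$ that the agent wants to make small. Examples are the entropy $\mathcal H$, the optimal expected cost of a task, and the negative of a value function. We extend $U$ homogeneously to $\mathbb R_+^N$ by $U(x)=|x|\,U(x/|x|)$ and $U(0)=0$.

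A source acts on homogeneous functions by
$$(PU)(x)=\sum_\omega U(\lambda_\omega x).$$
By Bayes' rule, $PU(b)$ is the expected value of $U$ at the posterior when the prior is $b$. These operators commute. Under Assumption 1, a set $\iota$ of sources acts by $P_\iota=\prod_{i\in\iota}P_i$. Its *gain* is
$$f(\iota)=U(b)-P_\iota U(b).\tag{1}$$
For $U=\mathcal H$, the gain is the mutual information used in [1].

*3) Properties of set functions.* Write $f_j(\iota)=f(\iota\cup\{j\})-f(\iota)$. The function $f$ is *monotone* if $f_j\ge0$. It is *submodular* if $f_j(\iota)\ge f_j(\iota\cup\{i\})$ for all distinct $i,j\notin\iota$.

**Definition 1.** An objective has *diminishing returns* if its gain is monotone and submodular for every prior and every finite family of sources satisfying Assumption 1.

*4) Optimal search.* A stationary target occupies cell $\mathbf s$. A plan assigns nondecreasing cumulative efforts $e_i(t)\ge0$ to the cells, with $\sum_ie_i(t)=t$ and no switching cost.

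A target in cell $i$ is found when $e_i(t)$ reaches a random threshold $\tau_i$. Given the cell, the threshold is independent of the observations. Its density $\rho_i$ is positive, continuous and strictly decreasing on $(0,\infty)$. Koopman's model is the case $\rho_i(e)=r_i\exp(-r_ie)$.

Let $\Theta$ be the time of detection. For an integer $m\ge1$, define
$$U_m(b)=\min_{\text{plans}}\mathbb E[\Theta^m].$$

### B. Problem Statement

**Problem 1.** Given an objective $U$, a belief $b$, sources $P_1,\dots,P_n$ with costs $c_i>0$, and a budget $\bar c$, the agent seeks
$$\iota^*\in\arg\max_\iota f(\iota)\quad\text{subject to}\quad\sum_{i\in\iota}c_i\le\bar c .$$
Determine the objectives for which this is always a monotone submodular maximization problem.

As in the algorithm of [1], each selection is made without anticipating later auxiliary sources, and $f$ is assumed to be evaluated exactly.

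## III. Active Perception with Diminishing Returns

### A. Proposed Criterion and Greedy Algorithm

Suppose that $U$ is twice differentiable on the open orthant. For $v\in\mathbb R^N$, define its *curvature*
$$K_vU(x)=-\frac{d^2}{dt^2}U\big(x(\mathbf 1+tv)\big)\Big|_{t=0}=-\sum_{i,j}v_iv_j\,x_ix_j\,\partial_i\partial_jU(x).\tag{2}$$
The weak binary source with likelihoods $(\mathbf 1\pm tv)/2$ has gain $\tfrac{t^2}{2}K_vU(b)+o(t^2)$. Thus the curvature is the value of a weak measurement.

Homogeneity gives $\sum_jx_j\partial_i\partial_jU=0$, and hence
$$K_vU(x)=\sum_{i<j}w_{ij}(x)(v_i-v_j)^2,\qquad w_{ij}=x_ix_j\,\partial_i\partial_jU.\tag{3}$$

The proposed criterion is that the curvature be nonnegative and concave in $x$. When it holds, we run the generalized greedy scheme of [1] with $U$ in place of entropy.

**Algorithm 1** (greedy perception for an objective $U$).

1. Discard all sources with $c_j>\bar c$, and set $\iota=\emptyset$.
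2. Among the sources not yet examined, take the one with the largest $f_j(\iota)/c_j$. Add it to $\iota$ if the budget permits. Repeat until all sources have been examined.
3. Return the better of $\iota$ and the best single source.

Ties between sources are broken by index.

### B. Theoretical Analysis

All proofs are in the appendices. The first lemma restates the problem in terms of concavity.

**Lemma 1.**

(a) A homogeneous function $F$ on the open orthant is concave if and only if $PF\le F$ for every positive source $P$.

(b) An objective $U$ has diminishing returns if and only if $U$ and $U-PU$ are concave for every positive source $P$.

Our main theorem shows that only weak binary sources need to be tested. Smoothness is a conclusion of the theorem and need not be assumed.

**Theorem 1.** *An objective $U$ has diminishing returns if and only if it is twice continuously differentiable on the open orthant and, for every $v\in\mathbb R^N$, the function $K_vU$ is nonnegative and concave there.*

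Equivalently, $-\operatorname{diag}(x)\nabla^2U(x)\operatorname{diag}(x)$ must be positive semidefinite and concave in the semidefinite order. By (3), it suffices that every $w_{ij}$ be nonnegative and concave.

For entropy, $K_v\mathcal H(x)=\min_c\sum_ix_i(v_i-c)^2$. This is a minimum of linear functions, so we recover the result of [2].

As a second example, take $U(x)=(\sum_ix_i^a)^{1/a}$ with $0<a<1$. Then
$$K_vU(x)=(1-a)\min_c\;U(x)^{1-a}\sum_ix_i^a(v_i-c)^2 .$$
For fixed $c$, the expression being minimized is a weighted geometric mean of the concave functions $U$ and $(\sum_ix_i^a(v_i-c)^2)^{1/a}$. Hence this objective also has diminishing returns.

We next apply the criterion to a planning problem.

**Theorem 2.** *Let $m\ge1$ be an integer. If every $\ln\rho_i$ is convex and every $\mathbb E[\tau_i^m]$ is finite, then $U_m$ has diminishing returns.*

*Conversely, suppose that $N=2$, $\mathbb E[\tau_1]<\infty$ and $\rho_2(e)=\exp(-e)$. If $U_1$ has diminishing returns, then $\ln\rho_1$ is convex.*

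Mixtures of exponential densities are log-convex, so the theorem covers uncertain detection rates. Log-convexity also survives conditioning on unsuccessful effort. The theorem therefore applies to the remaining search time when sources appear partway through a search.

For Koopman's model the objective is explicit:
$$U_1(x)=\sum_i\frac{x_i}{r_i}+\sum_{i<j}\frac{\psi(r_ix_i,r_jx_j)}{r_ir_j},\qquad \psi(y,z)=\min(y,z)\Big(2+\Big|\ln\frac yz\Big|\Big).\tag{4}$$
Here $\psi=0$ if $yz=0$. The weight in (3) for $\psi$ is $\min(y,z)$, the Bayes error of a test between two states.

**Theorem 3.** *Let $U=U_m$ under the hypotheses of the first part of Theorem 2. Let $J(\iota)=P_\iota U_m(b)$ be the optimal search cost when the sources in $\iota$ are queried first.*

*(a) Algorithm 1 returns $\iota^g$ with $f(\iota^g)\ge0.405f(\iota^*)$. For unit costs, $f(\iota^g)\ge(1-1/e)f(\iota^*)$.*

*(b) Let $0<\varepsilon<1$. After step 1, add sources by the ratio rule of step 2, ignoring the budget, until their cost reaches $\bar c\ln(N^m/\varepsilon)$ or none remain. The resulting set $\iota$ costs at most $\bar c\,(1+\ln(N^m/\varepsilon))$ and satisfies $J(\iota)\le(1+\varepsilon)J(\iota^*)$.*

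*(c) For every $\varepsilon>0$, attaining $(1-1/e+\varepsilon)f(\iota^*)$ within the budget is NP-hard, already for $m=1$, exponential densities and unit costs.*

On two states, search accounts for every objective with diminishing returns.

**Theorem 4.** *Let $N=2$. An objective has diminishing returns if and only if*
$$U(x)=\ell(x)+\int_{(0,1)}\psi\big((1-t)x_1,\,tx_2\big)\,\mu(dt)$$
*for a linear function $\ell$ and a nonnegative measure $\mu$ for which the integral is finite. The measure is unique.*

By (4), the integrand is, up to a linear term, a multiple of the search time with rates $1-t$ and $t$. Binary entropy corresponds to $\mu(dt)=2\,dt$.

The search cost is unbounded, and the next theorem shows that this is essential. It covers the value function of every finite POMDP with discount factor below one, as well as point-based approximations of it.

**Theorem 5.** *Let $V(b)=\sup_{\alpha\in\Gamma}\alpha\cdot b$, with $\Gamma$ bounded and $V$ not linear on $\Delta$. Then $U=-V$ does not have diminishing returns.*

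*Moreover, for every $\varepsilon>0$ there are a prior of full support and three unit-cost sources with the following property. Whenever $\iota_1\subseteq\iota_2$ and $|\iota_k|\le k$,*
$$f(\iota_k)<\varepsilon\max_{|\iota|\le k}f(\iota)\qquad\text{for }k=1\text{ or }k=2 .$$

For unit costs, the outputs of Algorithm 1 at budgets one and two are nested, whichever utility it uses. No surrogate utility can therefore give it a constant fraction of the improvement in $V$ on all instances. The priors in the proof are close to the boundary of $\Delta$, and the theorem does not rule out additive guarantees.

Finally, we return to entropy. Call a family of concave objectives, one for each $N$, an *additive uncertainty measure* if $U(p)$ depends only on the multiset of nonzero entries of $p$, and $U(p\otimes q)=U(p)+U(q)$ for product distributions. The Rényi entropies of orders in $(0,1]$ are examples.

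**Theorem 6.**

*(a) For an additive uncertainty measure $U$, the following are equivalent:*

1. *$U=\kappa\mathcal H$ for some $\kappa\ge0$.*
2. *$U$ has diminishing returns for every $N$.*
3. *There is $c>0$ such that Algorithm 1 attains $c\,f(\iota^*)$ on every instance, for every $N$, with three unit-cost sources and budget two.*

*(b) Let $N\ge3$. Let the next state $\mathbf s'$ be drawn from $\mathbf s$ by an $N\times N$ transition matrix $T$, independently of the observations given $\mathbf s$. The mutual information between $\mathbf s'$ and the selected observations is submodular for all priors and sources if and only if $T$ is a permutation matrix or has identical rows.*

## IV. An Illustrative Search Scenario

We compare the two utilities on an instance that can be evaluated by hand. A robot searches $d+2$ cells with unit detection rates, where $d\ge4$. Put $\delta=d^{-1/2}$. Cells 1 and 2 each have prior probability $(1-\delta)/2$. The other $d$ cells, which we call remote, each have probability $\delta/d$.

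The robot can query unmanned aerial vehicles (UAVs) at unit cost. A survey UAV reports the target's cell if it is remote, and reports nothing otherwise. Each of $L$ local UAVs independently gets a clear view of cell 1 with probability $1/(2L)$, and then reports whether the target is there.

The mutual information of the survey UAV is at most
$$\delta\ln(ed/\delta)=\frac{1+\tfrac32\ln d}{\sqrt d}.$$
After $j<L$ local UAVs have been selected, the next one adds
$$\Big(1-\frac1{2L}\Big)^j\frac1{2L}\,\mathcal H\Big(\frac{1-\delta}2,\frac{1+\delta}2\Big)\ge\frac1{8L}.$$
If $L<\sqrt d/(8+12\ln d)$, greedy selection by mutual information with budget $L$ therefore takes only local UAVs. These do not distinguish among the remote cells. By (4), the expected search time is then at least
$$1+\binom d2\frac{2\delta}{d}\ge\sqrt d .$$

Querying the survey UAV alone gives expected search time $2-\delta$. So Algorithm 1 with objective $U_1$ and budget one achieves a time below 2. For $d=10^6$ and $L=5$, five queries chosen by mutual information leave an expected time of at least 1000.

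## V. Conclusion

We characterized the continuous objectives on a finite state space for which conditionally independent sources always have diminishing returns. The class contains the optimal search cost for log-convex detection densities with the relevant moment finite. For that task, greedy perception can be applied to the planning objective directly. The class contains no nonlinear value function with bounded $\alpha$ vectors. An explicit list of generators for three or more states remains open, as do guarantees that account for sources arriving later.

## Appendix I: Proof of Lemma 1

(a) A homogeneous function is concave exactly when it is superadditive. Since $\sum_\omega\lambda_\omega x=x$, superadditivity gives $PF\le F$. Conversely, given positive $y$ and $z$, put $x=y+z$. The source with likelihoods $y/x$ and $z/x$ gives $F(y)+F(z)\le F(x)$.

(b) For distinct $i,j\notin\iota$,
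$$f_j(\iota)=P_\iota(\mathrm{Id}-P_j)U(b),$$
$$f_j(\iota)-f_j(\iota\cup\{i\})=P_\iota(\mathrm{Id}-P_i)(\mathrm{Id}-P_j)U(b).$$
The operator $P_\iota$ preserves nonnegativity, and $\iota$ may be empty. Hence $U$ has diminishing returns exactly when
$$(\mathrm{Id}-P)U\ge0\quad\text{and}\quad(\mathrm{Id}-Q)(\mathrm{Id}-P)U\ge0$$
for all sources $P,Q$. By continuity of $U$, it suffices to check positive sources at positive points. Now apply (a) to $U$ and to $U-PU$. ∎

## Appendix II: Proof of Theorem 1

*Smooth objectives.* Suppose that $U$ is $C^2$ on the open orthant. By (2), $K_v$ commutes with the substitution $x\mapsto\lambda x$ for every positive $\lambda$. Thus, for every positive source,
$$K_v(U-PU)=K_vU-P(K_vU).\tag{5}$$

A $C^2$ function $F$ on the open orthant is concave exactly when $K_vF\ge0$ for all $v$. By (5), $U-PU$ is concave for all positive $P$ exactly when $P(K_vU)\le K_vU$ for all positive $P$ and all $v$. The function $K_vU$ is homogeneous, so by Lemma 1(a) this says that $K_vU$ is concave. Lemma 1(b) now proves the theorem for $C^2$ objectives.

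*Regularity.* It remains to show that diminishing returns imply smoothness. Let $\eta_\varepsilon$ be a smooth probability density on $\mathbb R^N$ supported in the ball of radius $\varepsilon$. Define
$$U^\varepsilon(x)=\int U(e^yx)\,\eta_\varepsilon(y)\,dy .$$
This is a convolution in logarithmic coordinates. Hence $U^\varepsilon$ is smooth on the open orthant, and $U^\varepsilon\to U$ locally uniformly. It is also homogeneous and continuous on the closed orthant.

Dilations preserve concavity and commute with sources. By Lemma 1(b), $U^\varepsilon$ has diminishing returns. By the smooth case, $k_\varepsilon=K_vU^\varepsilon$ is nonnegative, homogeneous and concave. Consequently, if $x'>x$ in every coordinate,
$$k_\varepsilon(x')\ge k_\varepsilon(x)+k_\varepsilon(x'-x)\ge k_\varepsilon(x).$$

Fix a compact subset $C$ of the open orthant. Choose a smooth probability density $\varphi$ with compact support, all of whose points exceed every point of $C$ in every coordinate. Integration by parts gives
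$$0\le\sup_Ck_\varepsilon\le\int k_\varepsilon\varphi=-\int U^\varepsilon\sum_{i,j}v_iv_j\,\partial_i\partial_j(x_ix_j\varphi).$$
The right side stays bounded as $\varepsilon\to0$.

A pointwise bounded sequence of concave functions on an open convex set has a locally uniformly convergent subsequence [18, Theorem 10.9]. Apply this with $v$ ranging over the standard basis vectors and their pairwise sums. By polarization in (2), all second derivatives of $U^\varepsilon$ converge locally uniformly along one subsequence. The functions themselves also converge, so by Taylor's formula the first derivatives do too. Thus $U$ is $C^2$. ∎

## Appendix III: Proof of Theorem 2

*Step 1: the optimal cost.* Let $M_i(y)$ be the length of $\{e:\rho_i(e)>y\}$. This function is continuous and nonincreasing, with limits $\infty$ at $0$ and $0$ at $\infty$. Put
$$M_x(z)=\sum_iM_i(z/x_i),$$
where terms with $x_i=0$ vanish. For a belief $x$ and any plan,
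$$\Pr(\Theta\le t)=\sum_i\int_0^{e_i(t)}x_i\rho_i(e)\,de=\int_0^\infty\sum_i\min\{e_i(t),M_i(z/x_i)\}\,dz\le\int_0^\infty\min\{t,M_x(z)\}\,dz .$$

Equality holds at all times for the classical plan $e_i(t)=M_i(z_t/x_i)$, where $M_x(z_t)=t$. Since $\int M_x=1$, this plan has $\Pr(\Theta>t)=\int(M_x(z)-t)_+dz$. Integrating against $mt^{m-1}$ gives
$$U_m(x)=\frac1{m+1}\int_0^\infty M_x(z)^{m+1}dz .\tag{6}$$
Both sides are homogeneous, so (6) holds on the whole orthant.

Every plan has $\Theta\ge\tau_{\mathbf s}$, and equal sharing of effort has $\Theta=N\tau_{\mathbf s}$. Therefore
$$\sum_ix_i\mathbb E[\tau_i^m]\le U_m(x)\le N^m\sum_ix_i\mathbb E[\tau_i^m].\tag{7}$$
So $U_m$ is finite. It is continuous by dominated convergence, because the integrand in (6) is continuous and nondecreasing in $x$.

*Step 2: a basic objective.* Write $\ln_+=\max(\ln,0)$, and define the continuous homogeneous function
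$$F(y_0,\dots,y_m)=\int_0^\infty\prod_{k=0}^m\ln_+(y_k/z)\,dz .$$
Let $D_k=y_k\partial_k$. For positive $y$ and $k\ne l$,
$$D_kF=\int_0^{y_k}\prod_{h\ne k}\ln_+(y_h/z)\,dz,\qquad D_k^2F=y_k\prod_{h\ne k}\ln_+(y_h/y_k),$$
$$w_{kl}=D_kD_lF=\int_0^{\min(y_k,y_l)}\prod_{h\ne k,l}\ln_+(y_h/z)\,dz .$$
These expressions are continuous, so $F$ is $C^2$.

Substitute $\ln_+(y/z)=\int_0^\infty\mathbb 1\{z<ye^{-u}\}\,du$ and integrate over $z$ first. This gives
$$w_{kl}(y)=\int_{\mathbb R_+^{m-1}}\min\Big\{y_k,\;y_l,\;\min_{h\ne k,l}y_he^{-u_h}\Big\}\,du ,$$
which for $m=1$ means $\min(y_0,y_1)$. The integrand is a minimum of nonnegative linear functions. Hence $w_{kl}$ is nonnegative and concave.

Now take positive constants $a_0,\dots,a_m$ and cells $i_0,\dots,i_m$, with repetitions allowed. By (2) and (3), the objective
$$x\mapsto F(a_0x_{i_0},\dots,a_mx_{i_m})\tag{8}$$
has curvature
$$\sum_{k<l}w_{kl}(a_0x_{i_0},\dots,a_mx_{i_m})\,(v_{i_k}-v_{i_l})^2 .$$
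By Theorem 1, it has diminishing returns.

*Step 3: mixing.* Suppose that $\ln\rho_i$ is convex. The function $u\mapsto M_i(e^u)$ is its inverse, extended by zero. It is therefore convex and nonincreasing, and it tends to zero at $+\infty$. Such a function is a nonnegative mixture of the functions $(u_0-u)_+$. Thus
$$M_i(z/x_i)=\int\ln_+(ax_i/z)\,\nu_i(da)$$
for some nonnegative measure $\nu_i$.

Expand the power in (6) and apply Tonelli's theorem. This writes $U_m$ as a nonnegative mixture of the objectives (8). The gain is linear in the objective, so $U_m$ has diminishing returns.

For exponential densities, $M_i(z/x_i)=r_i^{-1}\ln_+(r_ix_i/z)$. For $m=1$, direct integration gives $F=\psi$, and (4) follows.

*Step 4: the converse.* By (6),
$$U_1(1,y)=\mathbb E[\tau_1]+y+\int_0^yM_1(z)\ln(y/z)\,dz .$$
The curvature at $(1,y)$ in direction $(0,1)$ is therefore
$$k(y)=\int_0^yM_1(z)\,dz-yM_1(y).$$
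By Theorem 1, $k$ is concave. Hence $M_1$ is locally Lipschitz, and $-yM_1'(y)=k'(y)$ agrees almost everywhere with a nonincreasing function. So $u\mapsto M_1(e^u)$ is convex. Its decreasing inverse $\ln\rho_1$ is then convex as well. ∎

## Appendix IV: Proof of Theorem 3

(a) By Theorem 2, $f$ is monotone and submodular, and $f(\emptyset)=0$. For every such function, greedy selection under a cardinality constraint attains $1-1/e$ of the optimum [19]. Under a knapsack constraint, the better of the cost-benefit greedy set and the best singleton attains $0.405$ of the optimum [20].

(b) We use the standard greedy recursion. Let $g=J(\iota)-J(\iota^*)$ for the current set $\iota$. Monotonicity and submodularity give
$$g\le\sum_{j\in\iota^*\setminus\iota}f_j(\iota).$$
If $g>0$, the next source $j$ thus satisfies $f_j(\iota)/c_j\ge g/\bar c$, and the new gap is at most $ge^{-c_j/\bar c}$. A nonpositive gap stays nonpositive, and the gap is nonpositive if all sources are taken.

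At termination, therefore, $g\le\varepsilon N^{-m}U_m(b)$. By (7), applied to the prior and to each posterior,
$$g\le\varepsilon\sum_ib_i\mathbb E[\tau_i^m]\le\varepsilon J(\iota^*).$$
The last source overshoots the cost threshold by at most $\bar c$.

(c) Maximum $k$-coverage is NP-hard to approximate within $1-1/e+\varepsilon$ for every $\varepsilon>0$ [21]. Given an instance with elements $1,\dots,d$, use cells $0,\dots,d$ and budget $k$. Give cell 0 rate $\delta$ and unnormalized prior weight $1/\delta$. Give every other cell rate 1 and weight 1.

For each set in the instance, create a unit-cost source. It reports the target's cell if that cell lies in the set, and reports nothing otherwise.

Suppose that $\iota$ covers $a$ elements. By (4), its unnormalized gain is
$$\frac{2a}\delta+2\binom d2-2\binom{d-a}2\in\Big[\frac{2a}\delta,\;\frac{2a}\delta(1+\delta d)\Big].$$
Taking $\delta d$ to be a sufficiently small constant transfers the hardness. ∎

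## Appendix V: Proof of Theorem 4

Sufficiency follows from Step 2 of Appendix III.

For necessity, put $u(p)=U(p,1-p)$ and $k(p)=w_{12}(p,1-p)$. Homogeneity gives
$$-u''(p)=\frac{k(p)}{p^2(1-p)^2}.$$
By Theorem 1, $k$ is nonnegative and concave on $(0,1)$.

Let $G(p,t)=\min\{(1-t)p,\;t(1-p)\}$. A concave function $h$ on $(0,1)$ with finite endpoint limits equals the linear interpolant of those limits plus $\int G(p,t)(-h'')(dt)$. Thus, for a linear $\ell$,
$$u(p)-\ell(p,1-p)=\int_0^1\frac{G(p,q)\,k(q)}{q^2(1-q)^2}\,dq .\tag{9}$$
This integral is finite, which forces $k(0+)=k(1-)=0$. Consequently $k(q)=\int G(q,t)\,\mu(dt)$ with $\mu=-k''\ge0$.

The objective $\psi((1-t)x_1,tx_2)$ vanishes at both vertices and has weight $G(\cdot,t)$. So it satisfies (9) with $\ell=0$ and $k=G(\cdot,t)$. Tonelli's theorem gives the representation.

Conversely, the same calculation shows that any representing measure satisfies $k=\int G(\cdot,t)\,\mu(dt)$. Hence $\mu=-k''$, which proves uniqueness. ∎

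## Appendix VI: Proof of Theorem 5

Let $\mathbf e_i$ be the $i$th vertex of $\Delta$, and put
$$R(x)=\sum_ix_iV(\mathbf e_i)-V(x).$$
This objective has the same gain as $-V$. It is nonnegative, concave and Lipschitz. It vanishes on the coordinate axes and is not identically zero.

Choose $z$ of minimal support with $R(z)>0$, and choose $i$ in its support. Let $y$ be $z$ with coordinate $i$ set to zero, and define $r(t)=R(y+t\mathbf e_i)$.

Minimality gives $r(0)=0$. Since $r$ is concave and Lipschitz with $r(z_i)>0$, the ratio $r(t)/t$ tends to some $c\in(0,\infty)$ as $t\downarrow0$. Also, $r$ is bounded, because $R$ is Lipschitz and $R(t\mathbf e_i)=0$.

Use the unnormalized prior $x=y+\eta^{3/2}\mathbf e_i$. Sources $A$ and $A'$ each raise an alarm with probability 1 in state $i$ and with probability $\eta$ in every other state. If either is silent, the posterior is proportional to $y$, where $R$ vanishes. As $\eta\to0$,
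$$R(x)=r(\eta^{3/2})\sim c\eta^{3/2},$$
$$P_AR(x)=\eta\,r(\eta^{1/2})\sim c\eta^{3/2},$$
$$P_AP_{A'}R(x)=\eta^2r(\eta^{-1/2})=O(\eta^2).$$

We may assume $\varepsilon<1$. Put $\delta=\varepsilon/4$. For small $\eta$,
$$f(\{A\})=f(\{A'\})<\delta^2R(x),\qquad f(\{A,A'\})>R(x)/2 .$$
This already violates submodularity.

Let a third source $D$ reveal the state with probability $\delta$ and report nothing otherwise. Then
$$f(\{D\})=\delta R(x),\qquad f(\{D,A\})=\delta R(x)+(1-\delta)f(\{A\})<2\delta R(x),$$
and the same holds with $A'$ in place of $A$.

If $\iota_1\ne\{D\}$, the ratio at budget one is below $\delta$. Otherwise $D\in\iota_2$, and the ratio at budget two is below $4\delta$. These strict inequalities survive normalization and a small perturbation of the prior to full support. ∎

## Appendix VII: Proof of Theorem 6

(a) Statement 1 implies statement 2 by Theorem 1, and statement 2 implies statement 3 by [19]. Assume statement 3, with $c\le1$.

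*Uniform distributions.* Additivity makes $U$ vanish at point masses, so concavity gives $U\ge0$. Let $u(n)$ be its value at the uniform distribution on $n$ points. Averaging over permutations shows that $U(p)\le u(n)$ whenever $p$ has at most $n$ nonzero entries.

Thus $u$ is nondecreasing, and $u(nn')=u(n)+u(n')$. Comparing powers of $n$ with powers of 2 gives $u(n)=\kappa\ln n$. If $\kappa=0$, then $U=0$ and we are done. Otherwise, put $a=\kappa\ln2>0$.

*Lower bound.* Fix a belief $p$ on $N$ states. The product $p^{\otimes n}$ is a mixture of uniform distributions on at most $(n+1)^N$ disjoint type classes. Concavity and the chain rule for entropy give
$$nU(p)\ge\kappa\big(n\mathcal H(p)-N\ln(n+1)\big).$$
Letting $n\to\infty$ yields $U(p)\ge\kappa\mathcal H(p)$.

*One bit has bounded gain.* Let $q$ be any belief and $E$ any event. Let $g$ be the gain at $q$ from observing the indicator $\mathbb 1_E$. We claim that $g\le3a/c$. We may assume $g>a$.

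Append an independent fair bit $Z$ to the state. Consider the two sources that report $Z$ and $Z\oplus\mathbb 1_E$. After either one alone, the posterior has the same nonzero entries as $q$. So each has gain $a$, while together they have gain $a+g$.

The total uncertainty is $U(q)+a\ge g+a>2a$. Hence a third source, which reveals the whole state with a suitable probability and otherwise reports nothing, has gain exactly $2a$. Algorithm 1 takes this source first and ends with gain at most $3a$. Thus $3a\ge c(a+g)$, which proves the claim.

*Upper bound.* Fix $\delta>0$. Apply the claim to $q=p^{\otimes n}$ and to the set $E$ of sequences of probability at least $e^{-n(\mathcal H(p)+\delta)}$. Then $|E|\le e^{n(\mathcal H(p)+\delta)}$, and $q(E)\to1$ by the law of large numbers. Therefore
$$nU(p)\le3a/c+\kappa n(\mathcal H(p)+\delta)+(1-q(E))\,\kappa n\ln N .$$
Dividing by $n$, and letting $n\to\infty$ and then $\delta\to0$, gives $U(p)\le\kappa\mathcal H(p)$.

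(b) The mutual information in question is the gain of the concave objective $U(x)=\mathcal H(xT)$, and it is always monotone. Let $\lambda$ range over the nonzero columns of $T$, counted with multiplicity. The chain rule gives
$$U(x)=\mathcal H(x)-\sum_\lambda\mathcal H(\lambda x)+\text{a linear function of }x.\tag{10}$$
Hence $K_vU(x)=\sigma(x)-\sum_\lambda\sigma(\lambda x)$, where
$$\sigma(x)=\sum_ix_iv_i^2-\frac{(x\cdot v)^2}{|x|}.$$

Write $\bar v(x)=x\cdot v/|x|$. The second derivative of $\sigma$ at $x$ in direction $h$ is
$$-\frac{2}{|x|}\big(h\cdot(v-\bar v(x)\mathbf 1)\big)^2 .$$

Suppose that $U$ has diminishing returns. Take $x=\mathbf 1$ and any $h$ orthogonal to $v-\bar v(\mathbf 1)\mathbf 1$. The second derivative of $K_vU$ in direction $h$ is then a sum of nonnegative terms, one for each column. By Theorem 1, each term must vanish. Consequently, for every $v$ and every column $\lambda$,
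$$\lambda\,(v-\bar v(\lambda)\mathbf 1)\ \text{ is a scalar multiple of }\ v-\bar v(\mathbf 1)\mathbf 1 .\tag{11}$$

Suppose that $\lambda_i,\lambda_j>0$ for distinct $i$ and $j$. Taking $v=\mathbf e_i$ in (11) shows that all entries of $\lambda$ other than $\lambda_i$ are equal. Taking $v=\mathbf e_j$ shows the same for the entries other than $\lambda_j$. Since $N\ge3$, the column is constant. So every column is constant or has a single nonzero entry.

If the constant columns sum to $\mathbf 1$, the rows of $T$ are identical. Otherwise every row needs a column of its own. There are only $N$ columns, so $T$ is then a permutation matrix.

Conversely, in these two cases the gain is respectively zero and the mutual information with $\mathbf s$. Both are submodular. ∎

## References

[1] M. Ghasemi and U. Topcu, "Online active perception for partially observable Markov decision processes with limited budget," arXiv:1910.02130, 2019.

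[2] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," in *Proc. UAI*, 2005.

[3] Y. Satsangi, S. Whiteson, F. A. Oliehoek, and M. T. J. Spaan, "Exploiting submodular value functions for scaling up active perception," *Autonomous Robots*, vol. 42, 2018.

[4] A. Krause and C. Guestrin, "Optimal value of information in graphical models," *J. Artificial Intelligence Research*, vol. 35, 2009.

[5] J. Bhargav, M. Ghasemi, and S. Sundaram, "Optimal sensor and actuator selection for factored Markov decision processes: Complexity, approximability and algorithms," arXiv:2407.07310, 2024.

[6] Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa, and A. Krause, "Submodular surrogates for value of information," in *Proc. AAAI*, 2015.

[7] Y. Chen and B. Waggoner, "Informational substitutes," in *Proc. FOCS*, 2016.

[8] R. Radner and J. Stiglitz, "A nonconcavity in the value of information," in *Bayesian Models in Economic Theory*. Elsevier, 1984.

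[9] N. Shah, S. Mandal, and A. Azhar, "All substitution is local," arXiv:2604.01443, 2026.

[10] M. H. DeGroot, "Uncertainty, information, and sequential experiments," *Annals of Mathematical Statistics*, vol. 33, 1962.

[11] B. Hébert and M. Woodford, "Rational inattention when decisions take time," *J. Economic Theory*, vol. 208, 2023.

[12] L. Pomatto, P. Strack, and O. Tamuz, "The cost of information: The case of constant marginal costs," *American Economic Review*, vol. 113, 2023.

[13] S. Friedland and S. Gaubert, "Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications," *Linear Algebra and its Applications*, vol. 438, 2013.

[14] J. Aczél, B. Forte, and C. T. Ng, "Why the Shannon and Hartley entropies are 'natural'," *Advances in Applied Probability*, vol. 6, 1974.

[15] B. O. Koopman, "The theory of search. III. The optimum distribution of searching effort," *Operations Research*, vol. 5, 1957.

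[16] L. D. Stone, *Theory of Optimal Search*. Academic Press, 1975.

[17] E. T. Jaynes, "Entropy and search theory," in *Maximum-Entropy and Bayesian Methods in Inverse Problems*. Reidel, 1985.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[19] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[20] J. Tang, X. Tang, A. Lim, K. Han, C. Li, and J. Yuan, "Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint," *Proc. ACM on Measurement and Analysis of Computing Systems*, vol. 5, 2021.

[21] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.
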